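# The travelling salesman problem for partially symmetric random matrices: a Held–Karp gap and distant near-optimal tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the travelling salesman problem with distances $d_{ij}=R_{ij}+\lambda R_{ji}$, where the $R_{ij}$ are independent and uniform on $[0,1]$ and $\lambda$ is fixed. The Held–Karp linear programming bound is asymptotically exact for independent ($\lambda=0$) and for symmetric ($\lambda=1$) distances. We prove that this fails at every value in between: for $0<\lambda<1$ the shortest tour exceeds the bound by a constant factor, with probability tending to one. In the same range there are tours of almost optimal length that differ from the optimal tour in a positive fraction of their edges. For $-1\le\lambda<0$, with distances shifted to start at zero, even the assignment bound is asymptotically exact. The transition that Esteve and Falceto observed at $\lambda=0$ in the optimal assignment is therefore also a transition of the travelling salesman problem itself.

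---

Exact methods for the travelling salesman problem (TSP) rely on relaxations that can be solved in polynomial time, and their success depends on how close these come to the optimum. Take $N$ cities with distances $d_{ij}$, not necessarily symmetric, and let $D(TSP)$ be the length of the shortest directed tour. The assignment bound $D(AP)$ is the minimum of $\sum d_{ij}x_{ij}$ over doubly stochastic matrices with zero diagonal. The Held–Karp bound $D(HK)$ [1] is the same minimum under the additional constraints
$$x(S):=\sum_{i,j\in S}x_{ij}\le |S|-1\qquad(\emptyset\ne S\subsetneq[N]).\tag{1}$$
Thus $D(AP)\le D(HK)\le D(TSP)$.

In the two classical random ensembles, relaxation loses nothing to leading order. For independent uniform entries Karp [2] proved that $D(TSP)/D(AP)\to1$. Frieze and Sorkin [3] sharpened this, and a recent preprint [4] gives an exact algorithm with polynomial expected time. For symmetric matrices the replica symmetric solution [5] has been made rigorous through the 2-factor relaxation [6,7], and numerical studies of near-optimal tours show no sign of replica symmetry breaking [8].

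Esteve and Falceto [9] joined the two ensembles by the family
$$d_{ij}=R_{ij}+\lambda R_{ji}+\max(0,-\lambda),\qquad -1\le\lambda\le1,\tag{2}$$
with $R_{ij}$ independent and uniform on $[0,1]$. (The last term only puts the least possible distance at zero.) They found, numerically and heuristically, that the optimal assignment has few cycles for $\lambda\le0$ and linearly many 2-cycles for $\lambda>0$. They hoped that this transition would shed light on the difficulty of the TSP. Since (1) forbids 2-cycles, one might expect the transition to vanish when the assignment bound is replaced by the Held–Karp bound. We show that it persists. Below, "w.h.p." means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Fix $\lambda$ in the ensemble (2).*

*(a) If $\lambda\le0$, then $D(TSP)/D(AP)\to1$ in probability.*

*(b) If $0<\lambda<1$, there is $c(\lambda)>0$ such that w.h.p. $D(TSP)\ge(1+c(\lambda))\,D(HK)$.*

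*(c) If $\lambda=1$, then $D(TSP)/D(HK)\to1$ in probability.*

**Theorem 2.** *Fix $0<\lambda<1$. There is $c(\lambda)>0$ such that, for every $\varepsilon>0$, w.h.p. some tour of length at most $(1+\varepsilon)D(TSP)$ has at least $c(\lambda)N$ edges that the optimal tour uses in neither direction.*

The main results are Theorem 1(b) and Theorem 2; parts (a) and (c) follow the patching ideas of [2,6,7]. Theorem 2 says that Aldous's asymptotic essential uniqueness [10], a counterpart of replica symmetry, fails.

The closest earlier result we know is the separation of $D(HK)$ from $D(TSP)$ for random Euclidean points by Frieze and Pegden [11]. We borrow their use of rare configurations that occur with positive density. Their improvements are local changes, whereas our graph is locally a tree and the gain has to come from macroscopic rearrangements. Non-rigorous methods have linked the failure of linear programming to replica symmetry breaking in covering problems [12], and have predicted a glassy phase in multi-index matching [13].

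We write $c,C$ for positive constants that depend only on $\lambda$ and on any parameters shown as subscripts. We use three standard tools [14]:

- *Mecke formula.* For a Poisson process $\Pi$ of intensity $\nu$, $E\sum_{e\in\Pi}f(e,\Pi)=\int Ef(e,\Pi+e)\,\nu(de)$, and similarly for tuples of distinct points.
- *Poincaré inequality.* $\operatorname{Var}f(\Pi)\le\int E(f(\Pi+e)-f(\Pi))^2\,\nu(de)$.
- *Efron–Stein inequality.* For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_iE(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable.

The case $\lambda=0$ is Karp's theorem, so let $\lambda\neq0$. The *cost* of the arc $i\to j$ is $\sqrt N d_{ij}\le2\sqrt N$. For $t\le2\sqrt N$ it is at most $t$ with probability between $ct^2/N$ and $Ct^2/N$. An *edge* $e$ is a pair of opposite arcs, and its *size* $|e|$ is the smaller of their costs.

Counting cheap edges shows that $\sqrt ND(AP)\ge cN$ w.h.p. For fixed $t$, the edges of size at most $t$ form on average $O(1)$ cycles of length at most $t$. Hence w.h.p.
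$$\text{any family of disjoint cycles of length}\ge3\text{ and total cost }O(N)\text{ has }o(N)\text{ members.}\tag{3}$$
Indeed, only $O(N/t)$ members are longer than $t$ or contain an arc costing more than $t$.

Let $\mathcal P$ be the set of $x\ge0$ with row and column sums at most 1 that satisfy (1) for all nonempty $S$, including $S=[N]$. The *deficiency* of $x$ is the number of cities minus the total weight of $x$.

**Lemma 1.** *Let $\lambda\ne0$. W.h.p., for every $x\in\mathcal P$ of deficiency $s$ there is a Held–Karp feasible $x'$ of cost at most $\operatorname{cost}(x)+CN^{2/3}s^{1/3}$, with $x'\ge x$ on all arcs avoiding city $N$. If $x$ is integral, $x'$ can be taken to be a tour.*

*Proof.* W.h.p. any two disjoint sets of equal size $a\ge1$ are joined, in each direction, by an arc of cost at most $C(N/a)^{2/3}$. The failure probability is at most $\sum_a\binom Na^2\exp(-cC^2a(N/a)^{1/3})$, which tends to zero for large $C$.

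Remove city $N$, leaving deficiency $s_0\le s+1$. Consider any point satisfying the constraints of $\mathcal P$ on $[N-1]$, of deficiency $s'>1$. Intersecting sets that are tight in (1) have a tight union, so the maximal tight sets partition the cities. Each class has total row slack at most 1 and total column slack at most 1. We can therefore choose $a\ge s'/3$ classes with row slack and $a$ other classes with column slack. Some arc between them, of cost at most $\psi(s')=C(N/s')^{2/3}$, can have its weight increased. If the point is integral, the increase can be 1.

Now consider the points that dominate $x$ on $[N-1]$ and whose extra cost is at most $\int_{s'}^{s_0}\psi$, where $s'$ is their deficiency. If $x$ is integral, consider only integral points. By compactness one of them minimizes $s'$. Since $\psi$ decreases, the previous paragraph forces $s'=1$. Send the remaining row slack to city $N$ and fill the remaining column slack from it, at cost at most $4\sqrt N$. The result is doubly stochastic, so (1) for the sets avoiding $N$ implies (1) for their complements. ∎

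Taking $x=0$ gives $\sqrt ND(TSP)\le CN$ w.h.p.

For $\lambda<0$ we have $d_{ij}+d_{ji}\ge2|\lambda|$, so the optimal assignment has $O(\sqrt N)$ 2-cycles. By (3) it has $o(N)$ cycles in all. Deleting one arc from each and applying Lemma 1 proves Theorem 1(a).

We turn to $0<\lambda<1$, where the proof has three steps.

1. Cheap rearrangements of the optimum branch. In a sparse random graph this forces them to be macroscopic with positive probability, so the optimum reacts chaotically to a new arc (Propositions 5 and 6).
2. In a chaotic system it is strictly better to use each of many extra arcs half of the time, in a coordinated way, than to receive a random half of them (Proposition 7).
3. The graph contains long chains that give a tour essentially a random half of certain arcs, but give the linear program the coordinated choice (Proposition 8).

We work in a Poisson version of (2) and return to the matrix at the end. Let $\Lambda=\{(r,\bar r):0<\lambda r<\bar r<r/\lambda\}$. The multigraph $G$ is a Poisson process of edges $(u,v,r,\bar r)\in[N]^2\times\Lambda$ with constant density $1/(2N(1-\lambda^2))$. Such an edge has a forward arc $u\to v$ of cost $r$ and a backward arc $v\to u$ of cost $\bar r$. Loops are allowed.

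A *cover* is a set of arcs, on distinct edges, with exactly one arc entering and one leaving each vertex. In a *partial* cover, "exactly" becomes "at most". In the *fractional* versions the two arcs of an edge have total weight at most 1. Let $V(G)$ and $V^*(G)$ be the least costs of a cover and of a fractional cover.

We also need modified instances. A *menu* is a collection of options, each a finite set of artificial arcs with a nonnegative price, with finitely many options below any given price. A cover may choose one option from each menu, pay its price, and use any of its arcs. An *offer* $(q,\xi)$ is a menu whose only option is the single arc $q$ at price $\xi$.

Let $B\subset[N]$ be nonrandom, with $|B|\ge0.9N$. A *system* $\mathcal S$ with *core* $B$ consists of

- a vertex set $X\supset B$,
- a subgraph of $G[X]$ containing every edge of $G[X]$ that meets $B$,
- finitely many menus.

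These choices may depend on the edges not inside $B$ and on randomness independent of $G$. We also allow conditioning on an event of probability at least $1/2$ determined by the same data. So $G[B]$ remains Poisson and independent of the rest.

Let $V(\mathcal S)$ be the least cost of a cover. The *gain* $T_{\mathcal S}(Q)\ge0$ is the decrease in $V(\mathcal S)$ when the arcs of a list $Q$ are offered at price zero.

The next lemma is an expansion argument of the kind used in [3,15]. Put $\ell_s=\log(eN/s)$.

**Lemma 2.** *In any system there is a random variable $\tau$, with $E\tau^p\le C_p$ for all $p$, such that every partial cover of deficiency $s$ can be turned into a cover at extra cost at most $\tau s\ell_s^2$. Hence, for random $s$ and $0<\omega<1$, the mean extra cost is at most $C_\omega N(Es/N)^{1-\omega}$.*

*Proof.* Consider pairs $A\subset[N]$, $A'\subset B$ with $1\le a=|A|\le N/3$ and $|B\setminus A'|\le2a$. Let $\tau_0$ be least such that every such pair has more than $2a$ forward arcs of cost at most $\tau_0\ell_a$ from $A$ to $A'$, and also from $A'$ to $A$. For given $a$ there are at most $e^{3a\ell_a}$ pairs. The number of these arcs with cost at most $t\ell_a$ is Poisson with mean at least $ct^2a\ell_a$. A union bound gives $P(\tau_0>t)\le Ce^{-ct^2}$.

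Given a partial cover, call a forward arc *available* if it meets $B$, costs at most $3\tau_0\ell_s$, and lies on an unused edge. At most $2|A|$ used edges meet a set $A$. So for $A\subset X$ with $|A|\ge s$, the available arcs from $A$ reach more than $\min(2|A|,N/2)$ vertices of $B$. (If $|A|>N/3$, pass to a subset.) The same holds for arcs into $A$.

View the partial cover as a matching between tails and heads. Grow alternating paths forward from the unmatched tails and backward from the unmatched heads. After $O(\ell_s)$ doublings, either an augmenting path has appeared or both searches contain more than $N/2$ heads, and so meet. Thus there is an augmenting path with $O(\ell_s)$ available arcs. These lie on distinct unused edges, and dropping old arcs never raises the cost. So the deficiency falls by one at cost at most $C\tau_0\ell_s^2$. Summing over the deficiency proves the first claim, and Hölder's inequality gives the second. ∎

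**Lemma 3.** *Let $\sigma$ be an optimal cover of a system, and let $q,q_1,q_2,\dots$ be uniform in $B^2$, independent of each other and of the system. For every $p\ge1$,*
$$E\sum_{e\in\sigma}|e|^p\le C_pN,\qquad \|T(q_1,\dots,q_j)\|_p\le jC_p.$$
*If every cover uses at least $N/2$ edges inside $B$, then also $P(0<T(q)\le h_0)\ge c$, with $h_0$ depending only on $\lambda$.*

*Proof.* Delete the $s$ most expensive non-artificial arcs of $\sigma$ and apply Lemma 2. By optimality the $s$th largest cost is at most $\tau\ell_s^2$, which gives the first bound.

A new edge $(u,v,r,\bar r)$ with $r<T(u,v)$ is used by every optimal cover. The Mecke formula inside $B$ therefore gives $E\sum_{e\in\sigma}|e|^p\ge c_pN\,ET(q)^{p+2}$. This is the case $j=1$. The general case follows by offering the arcs one at a time.

Conversely, a new edge can be used only if $|e|\le\max(T(u,v),T(v,u))$. Under the last hypothesis, the Mecke formula gives $ET(q)^2\ge c$. Together with $ET(q)^4\le C$, this proves the last claim. ∎

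Put $\mu=\lambda^{-1/2}$ and $\gamma=(1-1/\mu)/2$. An *attachment* to a system is a set $W$ of $n$ new vertices, possibly with internal edges, joined to $B$ in two ways. There are at most $2n$ *legs*, with independent uniform ends in $B$. There is also a Poisson process of *escapes*, with uniform ends in $B$ and intensity at most that of $G$. The legs' ends, the escapes and the system are independent.

A *passage* $P$ is a set of arcs, on distinct edges meeting $W$, with one arc entering and one leaving each vertex of $W$. It consists of cycles in $W$ and paths from $B$ to $B$. Let $Q_P$ list the pairs (first vertex, last vertex) of these paths, and let $\operatorname{esc}(P)$ be the total cost of the arcs of $P$ on escapes. A cover of the enlarged system with passage $P$ costs at least $V(\mathcal S)+\operatorname{cost}(P)-T(Q_P)$.

**Lemma 4.** *There is $Y\ge0$, determined by the system, the legs' ends and the escapes, such that $EY^2\le C_n$ and $T(Q_P)\le Y+\gamma\operatorname{esc}(P)$ for every passage $P$.*

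*Proof.* A list of $2j\le2n$ distinct legs and escapes defines a list $Q$ of $j$ pairs of ends. Let $Y$ be the supremum over such lists of $(T(Q)-\gamma\sum|e|)_+$, where the sum runs over the escapes in the list. Bound $Y^2$ by the sum of the squares. By the Mecke formula and Lemma 3, the lists with $l$ escapes contribute on average at most
$$C_n\int E\Big(T(Q)-\gamma\sum_{i\le l}t_i\Big)_+^2\prod_{i\le l}t_i\,dt_i\le C_n\,ET(Q)^{2l+2}\le C_n,$$
where $Q$ now consists of $n$ independent uniform pairs. ∎

An attachment is a *gadget* of scale $L$ if the following hold.

- Its internal edges are *bonds*, which form a perfect matching of $W$, and *junctions*, which are non-loop edges of size at least $2L$.
- Its legs have size at least $L$, and its escapes have size greater than $\mu L$.

The *excess* of a passage is $\operatorname{exc}(P)=\operatorname{cost}(P)-nL$. A passage is *regular* if it uses every bond and no arc between $W$ and $B$ of cost at least $\mu L$.

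Charge half the cost of each internal arc to each of its ends, and the whole cost of any other arc to its end in $W$. Each vertex uses two different edges, so it uses a non-bond and is charged at least $L$. Thus $\operatorname{exc}(P)\ge0$. The same charging gives $\operatorname{exc}(P)\ge2\gamma\operatorname{esc}(P)$, and $\operatorname{exc}(P)\ge2\gamma L$ if $P$ is irregular. By Lemma 4,
$$T(Q_P)-\operatorname{exc}(P)\le Y-\gamma L\qquad\text{for every irregular }P.\tag{4}$$

An *out-leg* is a leg whose arc leaving $W$, called its *cheap* arc, costs less than $\mu L$, while the opposite arc has cost in $[\mu L,\mu L+1]$. *In-legs* are defined symmetrically. Because $1<\mu<1/\lambda$, such legs with cheap cost $L+O(1)$ occur in $G$ once $L$ is large. This is where partial symmetry is essential.

For $\rho\le1/20$, call a system a *$\rho$-perturbation* if

- $|B|\ge(1-\rho)N$,
- its menus are at most $\rho N$ offers,
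- its choices and conditioning do not depend on the edges of size greater than $\rho^{-1/4}$ between $B$ and $B^c$.

The graph $G$ itself is a $\rho$-perturbation for every $\rho$.

Fix $g\in(0,1]$, and call a cover *good* if it costs at most $V(\mathcal S)+g$. An edge or offer is *soft* if its state (unused, or used in a given direction) is not the same in all good covers. An edge is *short* if both its costs are at most a constant $b$. Let $F$ be the set of soft short edges inside $B$, and let $F_0\subset F$ consist of those that some good cover leaves unused.

**Proposition 5.** *There are $b,c_1>0$, depending only on $\lambda$, such that for fixed $g$ and $\rho$, uniformly over $\rho$-perturbations,*
$$E\,|F_0||F|\ge(c_1g-C\sqrt\rho-o(1))N^2.$$

*Proof.* Let $n_1$ and $n_3$ count the vertices of degree 1 and of degree at least 3 in $F$, loops counting twice.

*Few edges are soft.* This is a form of the isolation lemma [16]. Add an edge $e=(u,v,r,\bar r)$ to any instance. Let $T,\bar T$ be the gains of $(u,v)$ and $(v,u)$ before the addition, and let $T^*=\max(T,\bar T)$. If $e$ is soft, comparing the best costs of its three states shows that $|e|\le T^*+g$ and
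$$\min\big(r,\ \bar r,\ |r-T|,\ |\bar r-\bar T|,\ |r-T-\bar r+\bar T|\big)\le g.\tag{5}$$
These pairs $(r,\bar r)\in\Lambda$ fill an area of at most $Cg(1+T^*)$. If moreover $e$ is not short, then $1+T^*\ge\lambda b$. By the Mecke formula and Lemma 3, $E|F|\le CgN$, and on average at most $CgN/b$ soft edges inside $B$ are not short. These constants do not depend on $b$.

Next consider the edges between $X\setminus B$ and $B$. On average at most $C\sqrt\rho N$ have size at most $\rho^{-1/4}$, and the Mecke formula applies to the others. A cover uses at most $2\rho N$ of them, so
$$\frac1N\,E\sum_{u\in X\setminus B,\ v\in B}\big(c\,T^*(u,v)^2-C\rho^{-1/2}\big)\le2\rho N.$$
Since a soft edge has $|e|\le T^*+1$, it follows that on average at most $C\sqrt\rho N$ of these edges are soft.

If one good cover uses an arc and another does not, the second replaces it at both of its ends. So a vertex of degree 1 in $F$ meets a soft edge or offer outside $F$. Therefore
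$$En_1\le(Cg/b+C\sqrt\rho)N.\tag{6}$$

*Soft edges branch.* Put $h_1=2h_0+6$. Call a pair $\{w,w'\}\subset B$ a *switch* if the edges of size at most $\mu L$ inside $B$ that meet it are exactly the following five: a bond $ww'$ with both costs at most 1, and, at each of $w$ and $w'$, an in-leg with cheap cost in $[L,L+1]$ and an out-leg with cheap cost in $[L,L+h_1]$.

For large $L$ a given pair is a switch with probability at least $c_L/N$. Given this, the pair, with its bond and its edges to $B\setminus\{w,w'\}$, is a gadget attached to the system $\mathcal S'=\mathcal S-\{w,w'\}$. Call all other edges and offers meeting the pair *exceptional*.

The gadget has two regular passages, one for each direction of the bond. They supply two independent uniform pairs $q,q'$, and each has excess at most $h_1+2$. By Lemma 3 and the Cauchy–Schwarz inequality, $T_{\mathcal S'}(q)$ and $T_{\mathcal S'}(q')$ both lie in $(0,h_0]$ with probability at least $c$. Fix $L$ so large that, with probability at least $c/2$, we also have $Y\le\gamma L-h_1-2$.

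On this event the best cover with a given regular passage $P$ costs exactly $V(\mathcal S')+2L+\operatorname{exc}(P)-T(Q_P)$. By (4), no irregular passage does better. The event is independent of the two cheap out-leg costs, whose difference has density at least $1/(2h_1)$ on $[-h_1/2,h_1/2]$. So with conditional probability at least $g/h_1$ the two regular values differ by at most $g$. Then all five edges are soft, unless the optimal cover of $\mathcal S$ uses an exceptional edge or offer.

Switches are disjoint. The optimal cover has at most $3\rho N$ arcs that are offers or meet $B^c$. By Lemma 3 it contains on average $o(N)$ loops and edges parallel to a bond, since on average only $O(1)$ such edges have size below any fixed bound. Hence, for $b\ge\mu L+1$,
$$En_3\ge(c_0g-C\rho-o(1))N,\tag{7}$$
where $c_0>0$ does not depend on $b$.

*Small subgraphs hardly branch.* Given $\zeta>0$ and $b$, there is $\alpha>0$ such that w.h.p. every set of $j\le2\alpha N$ vertices spans at most $(1+\zeta)j$ short edges. Indeed, the failure probability is at most $\sum_{j\le 2\alpha N}\binom Nj(C_bj/N)^{(1+\zeta)j}=o(1)$.

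Suppose this holds and $F$ has $j$ vertices. Summing degrees gives $2|F|\ge2j+n_3-n_1$. So if $|F|\le\alpha N$, then $n_3\le n_1+4\zeta|F|$. On the other hand, each vertex of degree at least 3 meets an edge of $F$ that the optimal cover does not use, so always $n_3\le2|F_0|$. Combining the two cases,
$$En_3\le En_1+4\zeta E|F|+\frac2{\alpha N}E|F_0||F|+o(N).$$
Take $b$ large and $\zeta$ small, and insert (6), (7) and $E|F|\le CgN$. ∎

From now on $b$ is fixed. We next deduce that one random arc changes the gain of another.

**Proposition 6.** *There are $\rho_0,\varepsilon_0>0$ such that, for fixed $\rho\le\rho_0$ and large $N$, every $\rho$-perturbation satisfies*
$$\int_0^bE\big|T_{\mathcal S+(q',\xi)}(q)-T_{\mathcal S}(q)\big|\,d\xi\ge\varepsilon_0,$$
*where $q,q'$ are uniform in $B^2$, independent of each other and of $\mathcal S$.*

*Proof.* Let $\varepsilon$ be the integral. Let $e,f$ be independent uniform short edges inside $B$, independent of $\mathcal S$, and let $q$ be either ordered pair of ends of $e$.

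A cover uses at most one arc of $f$. So $T_{\mathcal S+f}(q)$ lies between the two gains obtained by offering just one arc of $f$ at its cost. By Markov's inequality,
$$P(|T_{\mathcal S+f}(q)-T_{\mathcal S}(q)|>g)\le C\varepsilon/g,$$
and likewise with $e$ and $f$ exchanged. Outside these events, if both edges are soft in $\mathcal S+e+f$, then each satisfies (5) with the gains of $\mathcal S$ and with $3g$ in place of $g$. That has probability at most $Cg^2$. The Mecke formula for pairs gives
$$E|F|^2\le C(g^2+\varepsilon/g)N^2+CN.$$
Choose $g$ small, then $\rho_0$ small, and compare with Proposition 5. ∎

For the second step, let $\mathcal S_0$ be a $\rho$-perturbation without menus. Independently of it, take $M$ independent triples $(q_i,\xi_i,\chi_i)$, uniform in $B^2\times[0,h]\times\{+,-\}$. Write $V(U)$ for the optimum when the offers $(q_i,\xi_i)$ with $i\in U$ are added, and put $U^+=\{i:\chi_i=+\}$.

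Given $\mathcal S_0$ and all $M$ offers, let $\check V$ be the least mean cost of a probability distribution on covers that uses each offer with probability at most $1/2$. Averaging over the signs shows that $E\check V\le EV(U^+)$.

**Proposition 7.** *There are $h,\eta>0$, depending only on $\lambda$, such that for fixed $\rho\le\rho_0$, large $N$ and $2\le M\le\rho N$,*
$$EV(U^+)-E\check V\ge\eta M.$$

*Proof.* Let $h\ge\max(b,1)$ and $\eta\le1/4$, and suppose that the inequality fails. We show that the gains are then nearly independent of the signs, contradicting Proposition 6.

Let $\Phi(y)$ be the optimum when all offers are available, the $i$th at price $y_i\ge0$. It is concave, and linear programming duality gives
$$\check V=\max_{y\ge\xi}\Big\{\Phi(y)-\tfrac12\sum_i(y_i-\xi_i)\Big\}.$$
Let $y$ maximize the strictly concave function $\Phi(y)-\frac12\sum y_i-\kappa\sum y_i^2$ over $y\ge\xi$, and put $p_i=y_i-\xi_i$. Let $y_i^*$ be the $i$th coordinate of the maximizer when the $i$th constraint is replaced by $y_i\ge0$. Maximizing first over the other coordinates shows that
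$$p_i=(y_i^*-\xi_i)_+.$$
The number $y_i^*$ depends neither on $\xi_i$ nor on the signs.

Write $p(U)=\sum_{i\in U}p_i$, and similarly $\xi(U)$. The quantity $\Phi(y)-\frac12\sum p_i$ lies in $[0,\check V]$ and tends to $\check V$ as $\kappa\to0$. So for a small nonrandom $\kappa>0$,
$$E\Phi(y)\ge EV(U^+)+Ep(U^+)-\eta M.\tag{8}$$

Let $I$ be the set of offers used by an optimal cover for $U^+$, and let $I^*=\{i\in U^+:\xi_i<y_i^*\}$. Put $\varepsilon=\sqrt\eta$. Since $\Phi(y)\le V(U^+)+p(I)$, (8) gives $Ep(U^+\setminus I)\le\eta M$. Also $P(0<p_i<\varepsilon)\le\varepsilon$. Hence
$$E|I^*\setminus I|\le2\varepsilon M.\tag{9}$$

To bound $I\setminus I^*$, form a set $U'$ by including each $i$ with $\xi_i\le(1-\varepsilon)h$ independently with probability $1/(2-2\varepsilon)$. The offers of $U'$ have the law of those of $U^+$ with prices multiplied by $1-\varepsilon$. Therefore
$$EV(U^+)-\varepsilon E\xi(I)\ge EV(U')\ge E\Phi(y)-Ep(U').$$
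Since $y^*_i$ is independent of $\xi_i$,
$$Ep(U')=\tfrac12\sum_iE\big(y_i^*-(1-\varepsilon)\xi_i\big)_+\le Ep(U^+)+\varepsilon E\xi(I^*)+\varepsilon^2hM.$$
With (8), these give $E\xi(I)\le E\xi(I^*)+2\varepsilon hM$. By (9), $E\xi(I\setminus I^*)\le4\varepsilon hM$. Treating separately the prices below $\eta^{1/4}h$, we obtain
$$E|I\triangle I^*|\le7\eta^{1/4}M.$$

Let $T_i$ be the gain of $q_i$ in the presence of the offers $U^+\setminus\{i\}$. For $i\in U^+$, almost surely $i\in I$ exactly when $\xi_i<T_i$. Integrating over $\xi_i$ and using the symmetry between indices,
$$E|T_1\wedge h-y_1^*\wedge h|\le14h\eta^{1/4}.$$
Now condition on each value of $\chi_2$, which does not affect $y_1^*$. For the system $\mathcal S$ made of $\mathcal S_0$ and the offers $U^+\setminus\{1,2\}$, the triangle inequality gives
$$\int_0^hE\big|T_{\mathcal S+(q',\xi)}(q)\wedge h-T_{\mathcal S}(q)\wedge h\big|\,d\xi\le28h^2\eta^{1/4}.$$
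Lemma 3 gives $E(T-h)_+\le C/h$ for both gains. So Proposition 6 implies $\varepsilon_0\le28h^2\eta^{1/4}+C/h$. This is false if we choose $h$ large and then $\eta$ small. ∎

The third step finds this situation inside $G$.

**Proposition 8.** *For large $N$, $EV(G)-EV^*(G)\ge cN$.*

*Proof.* With $h,\eta$ as above, we choose $k$ large, then $L$ large, then $\rho$ small. Constants written $C$ depend on none of these three. Put
$$|B^c|=\lfloor\rho N\rfloor,\qquad\theta=\rho^{-1/2},\qquad m=\lfloor\rho^{2k+3}N\rfloor,\qquad M=km.$$
Let $G'$ be $G$ without the edges inside $B^c$ of size greater than $\theta$.

A *chain* is a component of $G'[B^c]$ that is a path $z_0,\dots,z_{2k+1}$, labelled so that $z_0<z_{2k+1}$, with the following properties. Here "about $a$" means in $[a,a+1/k]$.

- The bonds $z_{2i}z_{2i+1}$ have both costs about $0$. The junctions $z_{2i-1}z_{2i}$, for $1\le i\le k$, have both costs about $2L$.
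- Each vertex has exactly one edge of size at most $\mu L$ to $B$, its leg.
- The legs of $z_0$ and $z_{2k+1}$ have both costs about $L$. Their ends $w,w'\in B$ are the *anchors* of the chain.
- At junction $i$, one vertex has an in-leg from $u_i$ with cheap cost about $L$. The other has an out-leg to $v_i$ with cheap cost $L+\xi_i$, where $\xi_i\in[0,h]$.

Put $q_i=(u_i,v_i)$. Let $\chi_i=+$ if the out-leg is at $z_{2i-1}$, and $\chi_i=-$ otherwise.

The mean degree in $G'[B^c]$ is $O(\rho\theta^2)=O(1)$. So the expected number of chains is at least $c_{k,L}\rho^{2k+2}N$, and by the Poincaré inequality the variance is $O(N)$. Thus w.h.p. there are at least $m$ chains. Condition on this event, select the first $m$, and let $\mathcal S_0$ be $G'$ with their vertices removed. It is a $\rho$-perturbation once $\mu L\le\rho^{-1/4}$.

To find the law of the selected chains, condition on the unweighted graph $G'[B^c]$ and on which components are chains. Different components involve disjoint sets of edges, and $G$ has constant density. So the selected chains are gadgets, independent of each other and of $\mathcal S_0$. Their anchors and their $M$ triples $(q_i,\xi_i,\chi_i)$ are independent and uniform, and Proposition 7 applies to the triples.

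Put $\beta=m(2k+2)L$. We prove, with expectations conditional on having $m$ chains, that
$$EV(G)\ge\beta+EV(U^+)-C\sqrt k\,m,\tag{10}$$
$$EV^*(G)\le\beta+\tfrac12E\check V+\tfrac12EV(U^+)+Cm.\tag{11}$$
By Proposition 7 the difference is then at least $(\eta k/2-C\sqrt k)m\ge m$ for large $k$. Since $V\ge V^*$ always, removing the conditioning proves the proposition.

*Proof of (10).* By Lemma 3 an optimal cover of $G$ uses on average at most $C_pN\theta^{-p}$ edges outside $G'$. Taking $p=8k+16$, and $\omega=1/2$ in Lemma 2, gives $EV(G')\le EV(G)+m$ for small $\rho$.

At each junction a regular passage uses either the junction edge or the cheap arcs of both legs. In both cases the two adjacent bonds have the same direction, and in the second case this direction is $\chi_i$, where $+$ means increasing index. So all the bonds have one direction. If it is $+$, the passage has the same tails and heads in $B$ as the arcs $(w,w')$ and $q_i$, $i\in I$, for some set $I$ of junctions of sign $+$. Its excess is at least $\xi(I)$. The same holds for direction $-$, with $(w',w)$.

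Replace each chain by a menu with one option for each passage $P$, at price $\operatorname{exc}(P)$. The option consists of the arcs just listed if $P$ is regular, and of $Q_P$ otherwise. Then $V(G')$ is at least $\beta$ plus the optimum of $\mathcal S_0$ with these menus.

Now replace the menus, one at a time, by the offers of sign $+$ of the corresponding chain. At a given step let $\mathcal S$ be the current system without this chain's menu. It is independent of the chain. Let $\Gamma_\pm$ be the decrease in $V(\mathcal S)$ caused by the chain's offers of sign $\pm$. Let $T_\pm$ be the further decrease caused by the free arc $(w,w')$ or $(w',w)$, respectively. By (4), the menu decreases $V(\mathcal S)$ by at most
$$\Gamma_++|\Gamma_+-\Gamma_-|+T_++T_-+(Y-\gamma L)_+.$$

Given $\mathcal S$, the variables $\Gamma_+$ and $\Gamma_-$ have the same law. Omitting one triple changes either of them by at most the gain of a fresh uniform arc. The Efron–Stein inequality and Lemma 3 therefore give $E|\Gamma_+-\Gamma_-|\le C\sqrt k$. Also $ET_\pm\le C$, and Lemma 4 gives $E(Y-\gamma L)_+\le1$ for large $L$. So each replacement raises the mean optimum by at most $C\sqrt k$, which proves (10).

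*Proof of (11).* Call a chain *bad* if one of its anchors occurs more than once among the $2m$ anchors. The number $J$ of bad chains satisfies $EJ\le Cm^2/N$. Let $Z$ be the set of anchors of the other chains. Define $V'(U)$ and $\check V'$ like $V(U)$ and $\check V$, but with $Z$ and all offers meeting it deleted.

Average the two distributions attaining $\check V$ and $\check V'$. The resulting arc weights have in-degree and out-degree $1/2$ on $Z$, and $1$ at the other vertices of $\mathcal S_0$. Offer $i$ gets a weight $x_i\le1/2$. Replace the offers by the following weights on the chains.

- Put $1/2$ on both arcs of each bond.
- At junction $i$, put $x_i$ on the two cheap leg arcs, $1/2-x_i$ on the junction arc of direction $\chi_i$, and $1/2$ on the opposite junction arc.
- If the chain is not bad, put $1/2$ on both arcs of each anchor leg.
- Match the $2J$ end vertices $z_0,z_{2k+1}$ of the bad chains by edges of size greater than $\theta$, and put $1/2$ on both arcs of each matching edge.

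This is a fractional cover of $G$. The edges available for the matching are independent of everything examined so far. Chosen greedily, they have mean total cost at most $C\,E\sum_{j\le J}(\theta+\sqrt{N/j})\le Cm$. Junction $i$ and its legs cost $2L+x_i\xi_i+O(1/k)$. Hence
$$EV^*(G)\le\beta+\tfrac12E\check V+\tfrac12E\check V'+Cm.$$
Since $E\check V'\le EV'(U^+)$, it remains to show that $EV'(U^+)\le EV(U^+)+Cm$.

The set $Z$ is independent of $\mathcal S_0$ and the triples, so for this purpose we may take it independent of all of $G$. Given its size, which is at most $2m$, it is uniform in $B$. Delete the offers meeting $Z$ and the non-loop edges from $Z$ to $Z\cup B^c$. On average this removes at most $C\rho m$ arcs from an optimal cover for $U^+$. Apply Lemma 2 with core $B\setminus Z$ and $\omega=1/(4k+8)$. The mean optimum rises by at most $C_k\sqrt\rho\,m\le m$.

Each vertex of $Z$ is now an attachment to this core, with no legs. By Lemma 4, removing these vertices one at a time raises the mean optimum by at most $C$ each. This proves (11). ∎

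We can now return to the matrix (2). Fix a large integer $t$. The *penalized cost* of a partial cover is its cost plus $t$ times its deficiency. Let $V_t$ and $V_t^*$ be its minima over integral and fractional partial covers of $G$, as in the diluted problems of [7].

Only edges of size at most $t$ matter here, and adding one changes either minimum by at most $t$. By the Poincaré inequality both have variance $O(N)$. Clearly $V_t^*\le V^*(G)$ and $V_t\le V(G)$. Lemma 2 gives $EV(G)\le CN$ and, since the optimal deficiency is at most $V(G)/t$,
$$E(V(G)-V_t)\le Ct^{-1/2}N.\tag{12}$$

For a given pair of cities, the edges of size at most $t$ in the matrix and in $G$ have laws at total variation distance $O(N^{-2})$. Couple the two models so that on average they disagree in $O(1)$ such edges. Deleting from the optimal tour the disagreeing edges and those of size greater than $t$ gives, w.h.p.,
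$$\sqrt N\,D(TSP)\ge V_t-o(N).\tag{13}$$

Conversely, take a fractional partial cover attaining $V_t^*$, supported on edges of size at most $t$. Delete the disagreeing edges and those on cycles of length at most $t$ in its support. Multiply the remaining weights by $1-1/t$. The result lies in $\mathcal P$: a set with $|S|\le t$ spans a forest, and a larger set has weight at most $(1-1/t)|S|\le|S|-1$. Its deficiency is w.h.p. at most $CN/t$. So Lemma 1 gives, w.h.p.,
$$\sqrt N\,D(HK)\le V_t^*+Ct^{-1/3}N.\tag{14}$$

For large $t$, Proposition 8, the variance bounds and (12)–(14) give $\sqrt N(D(TSP)-D(HK))\ge cN$ w.h.p. Since $\sqrt ND(HK)\le CN$ w.h.p., Theorem 1(b) follows. ∎

To prove Theorem 2, apply Proposition 5 to $G$ itself, so that $E|F_0||F|\ge(c_1g-o(1))N^2$. The nine joint states of two distinct short edges are points of $\{0,1\}^4$. The best cost in each state is an affine function of the four arc costs, with that point as its gradient. No three of these points are collinear. So three states are within $g$ of the optimum only on a set of costs of volume $O(g^2)$. By the Mecke formula, for a small fixed $g$, on average at least $cN^2$ pairs $(e,f)\in F_0\times F$ show only two joint states among the good covers.

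Let $\sigma$ be the optimal cover. For each $f\in F$ choose a good cover $\sigma_f$ in which the state of $f$ differs from its state in $\sigma$. For a pair as above, the two joint states are those of $\sigma$ and $\sigma_f$, so exactly one of these covers uses $e$. Let $\Delta\le2N$ be the largest symmetric difference between the edge sets of two good covers. We have shown that $E|F|\Delta\ge cN^2$. Since $E|F|^2\le CN^2$, there is $c_2>0$ with $P(\Delta\ge3c_2N)\ge c_2$.

To raise this probability, define
$$\Psi_t=\min_{\sigma,\sigma'}\Big\{\operatorname{cost}_t(\sigma)+\operatorname{cost}_t(\sigma')+\big(2c_2N-|\sigma\triangle\sigma'|\big)_+\Big\}.$$
Here $\sigma,\sigma'$ are partial covers on edges of size at most $t$, $\operatorname{cost}_t$ is the penalized cost, and $\triangle$ compares edge sets. Adding an edge changes $\Psi_t$ by at most $2t+1$, so its variance is $O(N)$.

A good cover has at most $(V(G)+1)/t$ edges of size greater than $t$. By (12) and Markov's inequality, for large $t$ we therefore have $\Psi_t\le2V_t+3t^{-1/3}N$ with probability at least $c_2/2$. By the variance bounds, $\Psi_t\le2V_t+4t^{-1/3}N$ w.h.p.

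The two minimizers then have penalized costs at most $V_t+4t^{-1/3}N$ and differ in at least $(2c_2-4t^{-1/3})N$ edges. From each, delete the disagreeing edges and one arc of every cycle, and apply Lemma 1. This changes $O(N/t)$ edges. By (13), the two resulting tours have length at most $(1+Ct^{-1/3})D(TSP)$. For large $t$ their edge sets differ in at least $c_2N$ edges, so one of them has at least $c_2N/4$ edges outside the optimal tour. As $t$ can be arbitrarily large, Theorem 2 follows. ∎

It remains to treat the symmetric point $\lambda=1$, where out-legs and in-legs do not exist. If $x$ is Held–Karp feasible, the edge weights $x_{ij}+x_{ji}$ lie in $[0,1]$ and sum to 2 at each city. Take an optimal vertex of the polytope defined by these two conditions.

Its fractional edges have linearly independent incidence vectors, and no city meets exactly one of them. They therefore form disjoint odd cycles with weights $1/2$, and by (3) there are $o(N)$ such cycles. Replace each by its cheapest maximum matching. This gives a graph of maximum degree 2, with $N-o(N)$ edges and length at most $D(HK)$. By (3) again it has $o(N)$ cycles. Breaking them, orienting the paths and applying Lemma 1 proves Theorem 1(c). ∎

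To summarize, in the ensemble (2) the Held–Karp bound is asymptotically exact precisely when $\lambda\le0$ or $\lambda=1$. At every other value it misses a positive fraction of the optimum, and near-optimal tours exist far from the optimal one. The result also confirms, for $0<\lambda<1$, the linear number of 2-cycles seen in [9]: an optimal assignment with at most $\varepsilon N$ of them could be patched, by (3) and Lemma 1, into a tour longer by a factor of only $1+O(\varepsilon^{1/3})$.

The constants produced by the proof are very small. We have not determined the size of the gap, and we make no claim about computational hardness. It would be interesting to know how the gap closes as $\lambda$ tends to 0 or 1, and whether any polynomial-time algorithm finds asymptotically optimal tours in between.
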